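# Single-Batch Model Predictive Control via Clipped Sample Reuse: A Sharp Factor-Two Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based model predictive control (MPC) can spend its simulation budget on many sequential stages, or on one batch that is reused through likelihood ratios. We determine the worst-case price of the second option for global minimization of the free energy under bounded trajectory costs. Consider any proposal family for which some sequential planner guarantees suboptimality $\varepsilon$ with $q$ rollouts. We prove that a PPO-style clipped surrogate, evaluated on one batch of $O(q^2)$ rollouts, guarantees suboptimality $\lambda\varepsilon$ for every fixed $\lambda>2$. The bound does not depend on the horizon, the size of the family, or its likelihood ratios. Both the factor two and the square are sharp, even against planners with many stages. For $1<\lambda<2$, planners with $K$ stages can require $e^{\Omega(q/K)}$ rollouts, which matches brute force. For every $\lambda$, they can require $\widetilde\Omega(q^2/K)$ rollouts. For fixed-covariance Gaussian proposals in dimension $d$, the factor two disappears and the worst-case overhead of a single batch is $\widetilde\Theta(d)$.

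## 1. Introduction

Model predictive path integral (MPPI) control (Williams et al., 2017) and the cross-entropy method (Botev et al., 2013) choose control actions by simulating candidate input sequences. They need no derivatives of the dynamics, and the rollouts in a batch run in parallel. Stronger controllers such as DIAL-MPC (Xue et al., 2025) use several batches per control step and place each batch according to the costs already observed. These stages must run one after another, so each adds latency.

Policy optimization in reinforcement learning offers an alternative. Proximal policy optimization (PPO) (Schulman et al., 2017) scores many policies on the same data through clipped likelihood ratios. Wang, Sharifi, and Fazlyab (2026) brought this idea to the free-energy formulation of MPC, and in their experiments one reused batch comes close to five stages of DIAL-MPC. Their guarantees concern descent and stationarity with exact expectations, so they neither count rollouts nor compare reuse with resampling. This leaves a basic question: *How large must one reused batch be to match what any multi-stage planner can guarantee?*

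In this paper, we answer the question for arbitrary proposal families and bounded costs. The obvious way to remove the stages of a planner is to simulate every branch of its decision tree, at exponential cost. We show that this is unavoidable if the suboptimality must stay below twice its original value. Above that threshold, one batch of quadratic size suffices. Our contributions are the following.

- **A universal single-batch guarantee.** If any planner guarantees accuracy $\varepsilon$ with $q$ rollouts, a clipped surrogate on one batch of $O(q^2)$ rollouts guarantees accuracy $(2+\gamma)\varepsilon$ for any fixed $\gamma>0$. The guarantee is global and holds with finitely many samples. Under a mild condition it is also uniform in the temperature.

- **Sharpness of the factor two and of the square.** Below the factor two, $K$ stages can require $e^{\Omega(q/K)}$ rollouts. At every factor, they can require $\widetilde\Omega(q^2/K)$. Thus $q^{o(1)}$ stages improve neither the threshold nor the exponent achieved by one batch.

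- **The price of reuse for Gaussian proposals.** For fixed-covariance Gaussians in dimension $d$, one batch of $O(dq\log q)$ rollouts guarantees accuracy $(1+\gamma)\varepsilon$, and $\Omega(dq)$ rollouts can be necessary.

### 1.1 Related Work

Fazlyab et al. (2026) derived the reduced free-energy objective and identified MPPI with preconditioned gradient descent on it. Recent finite-sample and global analyses treat particular samplers under regularity conditions on the cost (Lei et al., 2026; Fiedler and Borghi, 2026; Yi et al., 2026). Montenegro et al. (2026) show that trajectory reuse accelerates convergence of policy gradients to stationarity. Our benchmark is instead the best possible planner for the given family.

Clipped importance weights are classical (Ionides, 2008), and our covers are an approximate form of coverability (Xie et al., 2023). Jia et al. (2023) characterize agnostic policy learning with a generative model through a related quantity, up to factors that include $\log|\Pi|$ for the policy class $\Pi$. We avoid that factor by guessing a planner's observations, an argument used by Hanneke and Wang (2025) for bandit learnability.

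The value of adaptivity is also a central topic in information-based complexity. For deterministic algorithms and linear problems on symmetric convex classes, running an algorithm on the zero input shows that adaptivity improves the error by at most a factor of two (Novak and Woźniakowski, 2008). This fails for randomized algorithms (Heinrich, 2024; Krieg et al., 2024). Proposition 1 adapts the zero-input argument to randomized optimization.

Closest to our question, Maiti et al. (2026) characterize non-adaptive best-arm identification in linear bandits and give a polynomial separation from adaptive algorithms. Our Gaussian example borrows their idea of estimating the best value in a ball before locating its maximizer. Our multi-stage lower bounds combine Fourier search (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993) with pointer chasing (Nisan and Wigderson, 1993). Canonne and Gur (2018) used encoded pointer problems to separate rounds in property testing. To our knowledge, the universal quadratic bound and the accuracy threshold are new.

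## 2. Background and Problem Formulation

Fix the initial state of a discrete-time system, and let $J(u)$ be the finite-horizon cost of the stacked control sequence $u\in\mathbb R^d$. A rollout returns $J(u)$ at one chosen point. Let $\{\pi_\theta:\theta\in\Theta\}$ be a known family of probability densities on $\mathbb R^d$. At temperature $\tau$, the free energy is

$$
V(\theta)=-\tau\log \mathbb E_{\pi_\theta}\big[e^{-J(u)/\tau}\big].
$$

We measure costs in units of $\tau$, so that $\tau=1$, and adopt the cost assumption of Wang et al. (2026).

**Assumption 1.** *The cost $J$ is measurable and takes values in a known interval $[0,\Delta]$, with $\Delta>0$.*

Every such function is a trajectory cost: let the state record the past inputs, and use $J$ as the terminal cost. Define the exponential advantage relative to the worst cost by

$$
A(u)=e^{\Delta-J(u)}-1\in[0,\kappa],\qquad \kappa:=e^\Delta-1 .
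$$

With $Z(\theta)=1+\mathbb E_{\pi_\theta}[A]$, we have $V(\theta)=\Delta-\log Z(\theta)$. We call $\theta$ *$\varepsilon$-optimal* if $V(\theta)\le\inf V+\varepsilon$, or equivalently

$$
Z(\theta)\ge e^{-\varepsilon}Z^\star,\qquad Z^\star:=\sup_{\theta'} Z(\theta').
$$

### 2.1 Multi-Stage Planners and Rollout Complexity

A *$K$-stage planner* is a randomized procedure that submits $K$ batches of control sequences and then returns some $\hat\theta\in\Theta$. Each batch may depend on all earlier costs, and its points need not be drawn from the family. The planner has *budget* $N$ if it never uses more than $N$ rollouts in total. Computation is unrestricted, and all maps are assumed measurable.

Let $Q_K(\varepsilon)$ be the least budget $N\ge1$ of a $K$-stage planner that, for every cost satisfying Assumption 1, returns an $\varepsilon$-optimal parameter with probability at least $2/3$. Let $Q(\varepsilon)$ be the same quantity with no limit on the number of stages. We assume that $Q(\varepsilon)$ is finite.

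## 3. Clipped Sample Reuse with a Single Batch

A single-batch planner must decide where to sample and which proposals to compare. In this section we show that the existence of a sequential planner supplies an answer to both questions. Each answer costs about $\varepsilon$ in free energy and contributes a factor of about $q$ to the batch size.

### 3.1 Covers and Priors from a Sequential Planner

A density $\mu$ and a threshold $c\ge1$ form an *$\varepsilon$-cover* if

$$
\kappa\int(\pi_\theta-c\mu)_+\,du\le e^\varepsilon-1\qquad\text{for all }\theta\in\Theta. \tag{1}
$$

A distribution $\nu$ on $\Theta$ is an *$\varepsilon$-prior of complexity $R$* if, for every cost, it gives mass at least $e^{-R}$ to the $\varepsilon$-optimal parameters. Both notions depend only on the family and on $\Delta$.

**Proposition 1 (Existence of a cover).** *Let $q=Q(\varepsilon)$. For every $\eta>0$, there is an $(\varepsilon+\eta)$-cover with*

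$$
\kappa c=8\,(e^{\varepsilon+\eta}-1)\,(q+\kappa/\eta).
$$

**Proposition 2 (Existence of a prior).** *Let $q=Q(\varepsilon)$. For every $\eta>0$, there is an $(\varepsilon+\eta)$-prior of complexity $q\log(1+\Delta/\eta)+1$.*

The cover records where the planner searches when every rollout returns the worst cost. The prior records what it returns when it is fed random costs. Neither construction calls the simulator.

### 3.2 A Clipped Surrogate for Global Free-Energy Minimization

Draw $u_1,\dots,u_N$ independently from $\mu$, write $r_\theta=\pi_\theta/\mu$, and define

$$
\widehat L^{\rm clip}(\theta)=\frac1N\sum_{i=1}^N A(u_i)\min\{r_\theta(u_i),c\}. \tag{2}
$$

Since $A\ge0$, this is the PPO objective with upper clipping threshold $c$. It differs from the surrogate of Wang et al. (2026) in the sampling distribution, the baseline of the advantage, and the size of the threshold. Algorithm 1 (Appendix 6.1) maximizes (2) over $L$ independent draws from a prior.

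**Theorem 3 (Global near-optimality).** *Let $(\mu,c)$ be an $\varepsilon_1$-cover, let $\nu$ be an $\varepsilon_2$-prior of complexity $R$, and let $\eta,\delta\in(0,1)$. If*

$$
L=\lceil e^R\log(2/\delta)\rceil,\qquad N\ge 20\,\kappa c\,\eta^{-2}\log(4L/\delta),
$$

*then, for every cost, Algorithm 1 returns an $(\varepsilon_1+\varepsilon_2+\eta)$-optimal parameter with probability at least $1-\delta$.*

Theorem 3 allows the likelihood ratios to be unbounded or to have infinite variance. Clipping controls the fluctuations, and (1) controls the resulting bias.

### 3.3 Rollout Complexity Analysis

The constant $\kappa$ grows exponentially as the temperature falls. The next lemma shows that sequential planners pay for it too, unless the proposals are nearly identical.

**Lemma 4 (Temperature dependence).** *If two proposals have total variation distance $D\ge2(e^\varepsilon-1)$, then $\kappa\le64\,(e^\varepsilon-1)\,Q(\varepsilon)/D$.*

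Combining these results gives our main guarantee.

**Theorem 5 (One batch matches every planner).** *Let $\varepsilon,\gamma,\delta\in(0,1)$. For any proposal family, put $q=Q(\varepsilon)$. With a suitable cover and prior, Algorithm 1 returns a $(2+\gamma)\varepsilon$-optimal parameter with probability at least $1-\delta$ using*

$$
N\le\frac{C}{\gamma^2\varepsilon}\Big(q+\frac{\kappa}{\gamma\varepsilon}\Big)\Big(q\log\Big(2+\frac{\Delta}{\gamma\varepsilon}\Big)+\log\frac2\delta\Big) \tag{3}
$$

*rollouts. If $\varepsilon\le1/5$ and two proposals have total variation distance at least $1/2$, then*

$$
Q_1\big((2+\gamma)\varepsilon\big)\le\frac{C}{\gamma^3\varepsilon}\,q^2\log\frac{2q}{\gamma}. \tag{4}
$$

*Here $C$ is a universal constant.*

For fixed $\varepsilon,\gamma,\delta,\Delta$, the bound (3) is $O(q^2)$ uniformly over all families and dimensions. The bound (4) does not involve the temperature at all.

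**Remark 6 (Receding-horizon use).** The cover and the prior do not depend on the state or the dynamics. They can therefore be prepared once and used at every control step at which the family and the cost range are the same.

### 3.4 Exponential Families

The prior is needed only to prevent overfitting in very rich families. Suppose instead that

$$
\pi_\theta(u)=h(u)\exp\big(\langle\beta_\theta,T(u)\rangle-\psi_\theta\big),\qquad T(u)\in\mathbb R^p. \tag{5}
$$

Fixed-covariance Gaussians have this form with $p=d$, for any set of admissible means.

**Theorem 7 (No factor two for exponential families).** *Suppose (5) holds, let $\varepsilon,\gamma\in(0,1)$, and put $q=Q(\varepsilon)$. Then*

$$
Q_1\big((1+\gamma)\varepsilon\big)=O\big(p\,q\log(2q)\big),
$$

*with a constant depending only on $\varepsilon,\gamma,\Delta$. The bound is attained by approximately maximizing (2) over all of $\Theta$.*

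## 4. Lower Bounds

We now show that these guarantees are sharp. Throughout this section, $\Delta$ and an accuracy factor $\lambda>1$ are fixed, and $\varepsilon>0$ is sufficiently small in terms of them. The constant $c_0>0$ and all implied constants depend only on $\Delta,\lambda,\varepsilon$.

### 4.1 Accuracy Factors Below Two

**Theorem 8 (The factor two is necessary).** *Let $1<\lambda<2$. Whenever $K\log(2K)\le c_0q$, there is a finite proposal family with*

$$
Q(\varepsilon)\le q\qquad\text{and}\qquad Q_K(\lambda\varepsilon)\ge e^{c_0q/K}.
$$

*Conversely, every family with $Q(\varepsilon)\le q$ satisfies $Q_K(\lambda\varepsilon)\le Ke^{O(\lceil q/K\rceil)}$.*

In the hard family, the best proposal has two sources of value, each worth about $\varepsilon$. One is a pattern too long to learn, and the other is a goal region too small to find by sampling. The pattern encodes directions to the goal. If the pattern is present, a sequential planner follows the directions and gives up only the pattern. If it is absent, the planner gives up only the goal. A planner with too few stages gives up both.

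### 4.2 Arbitrary Accuracy Factors

**Theorem 9 (The square is necessary).** *Let $\lambda>1$. Whenever $q\ge2$ and $K\le c_0q/\log^6q$, there is a finite proposal family with*

$$
Q(\varepsilon)\le q\qquad\text{and}\qquad Q_K(\lambda\varepsilon)\ge\frac{c_0\,q^2}{K\log^6q}.
$$

A nearly linear budget can therefore require a nearly linear number of stages. For a single batch, the square appears already in the standard MPPI family.

**Theorem 10 (Gaussian proposals).** *Let $\lambda>1$. Whenever $16\le d\le c_0q$, there is a compact convex set $\Theta\subset\mathbb R^d$ such that the family $\{\mathcal N(\theta,I):\theta\in\Theta\}$ satisfies*

$$
Q(\varepsilon)\le q\qquad\text{and}\qquad Q_1(\lambda\varepsilon)\ge c_0\,d\,q.
$$

Theorem 10 matches Theorem 7 up to a logarithm. With $d$ proportional to $q$, it matches Theorem 5 up to a constant. Together, the theorems give the following dichotomy.

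**Corollary 11 (The price of few stages).** *Let $q\to\infty$ and $K=q^{o(1)}$. Over all proposal families with $Q(\varepsilon)\le q$,*

$$
\sup Q_K(\lambda\varepsilon)=
\begin{cases}
e^{\Theta(q/K)}, & 1<\lambda<2,\\[1mm]
q^{2+o(1)}, & \lambda>2.
\end{cases}
$$

*For $K=1$ and $\lambda>2$, the supremum is $\Theta(q^2)$.*

## 5. Conclusion

For global free-energy minimization under bounded costs, one batch reused through clipped likelihood ratios matches every sequential planner, at the price of squaring the budget and slightly more than doubling the suboptimality. A subpolynomial number of additional stages improves neither the exponent nor the factor.

These results count rollouts only. The candidate set in Algorithm 1 can be exponentially large, and we claim no computational efficiency. The comparison is also a worst-case one, so extra stages may help much more on a restricted class of costs. The boundary case $\lambda=2$ remains open, as does the question of whether $\widetilde O(q^2/K)$ rollouts always suffice when $\lambda>2$ and $K$ is a power of $q$.

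## 6. Appendix

### 6.1 Complete Algorithm

**Algorithm 1: Single-batch clipped sample reuse**

*Input:* cover $(\mu,c)$, prior $\nu$, batch size $N$, number of candidates $L$.

1. Draw $\theta_1,\dots,\theta_L\sim\nu$ and $u_1,\dots,u_N\sim\mu$, all independently.
2. Evaluate $J(u_1),\dots,J(u_N)$ in parallel.
3. Set $A(u_i)=e^{\Delta-J(u_i)}-1$.
4. Return a candidate $\theta_j$ that maximizes (2).

### 6.2 Proof of Proposition 1

Take a planner attaining $Q(\varepsilon)$, padded so that it always uses exactly $q$ rollouts. Its *null run* is its execution on $A\equiv0$. Let $\theta_0$ be the output of this run, and put $\bar\pi=\mathbb E[\pi_{\theta_0}]$. Let $\mu_0$ be the law of a uniformly chosen query of the null run. Write $\mu_{\rm ac}$ for the density of its absolutely continuous part, and let $\mathcal S$ be a Lebesgue-null set carrying its singular part.

Put $\bar q=q+\kappa/\eta$ and $\alpha=1/(8\bar q)$. Choose a probability density $\mu$ with

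$$
\bar q\,\mu\ge q\,\mu_{\rm ac}+(\kappa/\eta)\,\bar\pi .
$$

This is possible because the right side has integral at most $\bar q$. With $\beta=e^{\varepsilon+\eta}-1$, we claim that

$$
\mu(B)\le\alpha\quad\Longrightarrow\quad\kappa\,\pi_\theta(B)\le\beta\ \text{ for all }\theta. \tag{6}
$$

We may assume that $B\cap\mathcal S=\emptyset$. Consider three events in the planner's random seed.

- The null run queries a point of $B$. This has probability at most $q\mu_0(B)\le1/8$.
- The null output satisfies $\kappa\pi_{\theta_0}(B)>\eta$. By Markov's inequality, this has probability at most $\kappa\bar\pi(B)/\eta\le1/8$.
- The planner fails on $A=\kappa\mathbf 1_B$. This has probability at most $1/3$.

Some seed avoids all three. For that seed, the run on $\kappa\mathbf 1_B$ coincides with the null run, so $\theta_0$ is $\varepsilon$-optimal for $\kappa\mathbf 1_B$. Hence $1+\kappa\pi_\theta(B)\le e^\varepsilon(1+\eta)\le1+\beta$ for every $\theta$, which proves (6).

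Now set $c=\beta/(\kappa\alpha)$, so that $\kappa c=8\beta\bar q$ and $c\ge8$. Fix $\theta$ and let $B=\{\pi_\theta>c\mu\}$. If $\mu(B)\ge\alpha$, then $B$ has a subset $B'$ with $\mu(B')=\alpha$, because $\mu$ has no atoms. This gives $\kappa\pi_\theta(B')>\kappa c\alpha=\beta$, contradicting (6). Therefore $\mu(B)<\alpha$, and (6) yields

$$
\kappa\int(\pi_\theta-c\mu)_+\,du\le\kappa\pi_\theta(B)\le\beta. \qquad\blacksquare
$$

### 6.3 Proof of Proposition 2

Run the same planner, but answer each query with an independent uniform element of $\eta\mathbb Z\cap[0,\Delta]$. If necessary, extend the planner arbitrarily to inconsistent answer sequences. Let $\nu$ be the law of its output.

Given $J$, the rounded cost $J'=\eta\lfloor J/\eta\rfloor$ satisfies Assumption 1. For each seed, all $q$ random answers agree with $J'$ with probability at least $(1+\Delta/\eta)^{-q}$. Thus $\nu$ gives mass at least $\frac23(1+\Delta/\eta)^{-q}$ to the parameters that are $\varepsilon$-optimal for $J'$. Since $0\le V_J-V_{J'}\le\eta$, these parameters are $(\varepsilon+\eta)$-optimal for $J$. $\blacksquare$

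### 6.4 Proof of Theorem 3

Let $\widehat Z=1+\widehat L^{\rm clip}$ and

$$
Z^c(\theta)=\mathbb E\,\widehat Z(\theta)=1+\int A\min\{\pi_\theta,c\mu\}\,du .
$$

Since $0\le A\le\kappa$ and $Z^c\ge1$, the cover property gives

$$
Z^c\le Z\le Z^c+e^{\varepsilon_1}-1\le e^{\varepsilon_1}Z^c. \tag{7}
$$

With probability at least $1-(1-e^{-R})^L\ge1-\delta/2$, some candidate $\theta'$ is $\varepsilon_2$-optimal. Each summand in (2) lies in $[0,\kappa c]$ and has variance at most $\kappa c\,Z^c(\theta)$. Bernstein's inequality therefore gives

$$
\mathbb P\Big(|\widehat Z(\theta)-Z^c(\theta)|>\tfrac\eta3Z^c(\theta)\Big)\le2\exp\Big(-\frac{N\eta^2}{20\kappa c}\Big)\le\frac{\delta}{2L}.
$$

The candidates are independent of the batch, so a union bound applies to them. With probability at least $1-\delta$,

$$
Z(\hat\theta)\ge Z^c(\hat\theta)\ge\frac{1-\eta/3}{1+\eta/3}\,Z^c(\theta')\ge e^{-\eta-\varepsilon_1}Z(\theta')\ge e^{-\eta-\varepsilon_1-\varepsilon_2}Z^\star. \qquad\blacksquare
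$$

### 6.5 Proof of Lemma 4

Call the two proposals $\pi_1,\pi_2$ and let $E=\{\pi_1>\pi_2\}$, so that $\pi_1(E)+\pi_2(E^c)=1+D$. Use the notation of Appendix 6.2. Let $S_n$ be the set of points outside $\mathcal S$ whose first coordinate, multiplied by $n$, has fractional part below $1/(16q)$. For every integrable $g$,

$$
\int_{S_n}g\longrightarrow\frac1{16q}\int g .
$$

This is immediate for indicators of boxes and follows in general by approximation in $L^1$.

For large $n$ we thus have $\mu_0(S_n)\le1/(8q)$, so the null run avoids $S_n$ with probability at least $7/8$. With probability at least $7/8-2/3$, its output $\theta_0$ is then $\varepsilon$-optimal for both $\kappa\mathbf 1_{S_n\cap E}$ and $\kappa\mathbf 1_{S_n\cap E^c}$. By the reverse Fatou lemma, some seed has this property for infinitely many $n$.

For this seed, add the two optimality inequalities and pass to the limit. With $s=\kappa/(16q)$, we obtain

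$$
e^\varepsilon(2+s)\ge2+s(1+D).
$$

Hence $sD\le(e^\varepsilon-1)(2+s)\le2(e^\varepsilon-1)+sD/2$, which gives $s\le4(e^\varepsilon-1)/D$. $\blacksquare$

### 6.6 Proof of Theorem 5

Apply Propositions 1 and 2 and Theorem 3 with $\eta=\gamma\varepsilon/3$. The resulting accuracy is $2(\varepsilon+\eta)+\eta=(2+\gamma)\varepsilon$. Moreover,

$$
\kappa c=O\big(\varepsilon(q+\kappa/\eta)\big),\qquad \log(4L/\delta)=O\big(q\log(2+\Delta/\eta)+\log(2/\delta)\big),
$$

which proves (3).

Under the additional hypotheses, $2(e^\varepsilon-1)<1/2$, and Lemma 4 gives $\Delta\le\kappa\le150\,\varepsilon q$. Substituting this into (3) with $\delta=1/3$ proves (4). $\blacksquare$

### 6.7 Proof of Theorem 7

We use the following result of Li, Long, and Srinivasan (2001). Let $\mathcal G$ be a class of $[0,1]$-valued functions with pseudo-dimension $P$, and let $\alpha,\upsilon,\delta\in(0,1/2]$. A sample of $O\big(\alpha^{-2}\upsilon^{-1}(P\log\frac1\upsilon+\log\frac1\delta)\big)$ independent points ensures, with probability at least $1-\delta$, that

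$$
|\widehat{\mathbb E}g-\mathbb Eg|\le\alpha(\widehat{\mathbb E}g+\mathbb Eg+\upsilon)\qquad\text{for all }g\in\mathcal G.
$$

Take the cover of Proposition 1 with $\eta=\gamma\varepsilon/2$, and let $g_\theta=A\min\{r_\theta,c\}/(\kappa c)$. For fixed $(u,y)$, the condition $g_\theta(u)>y$ is either independent of $\theta$ or an affine inequality in $(\beta_\theta,\psi_\theta)\in\mathbb R^{p+1}$. The pseudo-dimension is therefore at most $p+1$.

Choose $\alpha=\eta/9$, $\upsilon=1/(\kappa c+2)$, and $\delta=1/3$. The required sample size is $O(pq\log(2q))$. The conclusion gives $|\widehat Z-Z^c|\le\alpha(\widehat Z+Z^c)$, and hence $|\log(\widehat Z/Z^c)|\le\eta/3$, uniformly on $\Theta$. By (7), any $\hat\theta$ with $\widehat Z(\hat\theta)\ge e^{-\eta/3}\sup\widehat Z$ satisfies

$$
Z(\hat\theta)\ge e^{-\eta}\sup Z^c\ge e^{-\varepsilon-2\eta}Z^\star. \qquad\blacksquare
$$

### 6.8 Encoded Pointer Chains

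Theorems 8 and 9 share one construction. Write $f=A/\kappa\in[0,1]$, and call $\mathbb E_\pi f$ the *value* of a proposal $\pi$. Since $Z\ge1$, a loss of $v$ in value is a loss of at most $\kappa v$ in free energy.

Our proposals are mixtures of uniform distributions on finitely many disjoint unit cubes, called *cells*. For a cell $z$, let $f(z)$ be the mean of $f$ on it. A rollout at a fresh uniform point of $z$ gives an unbiased $[0,1]$-valued estimate of $f(z)$. The hard costs will be constant on cells.

A *block* consists of cells indexed by $(y,e)\in\mathbb F_2^M\times\mathbb F_2$. Let $\bar\sigma$ be uniform on the block. For $x\in\mathbb F_2^M$, let $\sigma_x$ be uniform on the cells $(y,\langle x,y\rangle)$. With $\phi(y)=(f(y,0)-f(y,1))/2$,

$$
\mathbb E_{\sigma_x}f-\mathbb E_{\bar\sigma}f=\hat\phi(x):=\mathbb E_y\big[\phi(y)(-1)^{\langle x,y\rangle}\big].
$$

By Parseval's identity, $\sum_x\hat\phi(x)^2\le1/4$, and in particular $|\hat\phi(x)|\le1/2$.

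The block *encodes* $x$ if $f$ is the indicator of the support of $\sigma_x$ within it. In that case $\sigma_x$ has value $1$, while $\bar\sigma$ and every other $\sigma_{x'}$ have value $1/2$. Each rollout in the block then reveals one parity of $x$.

Our first lemma holds for every cost.

**Lemma 12 (Sequential decoding).** *Consider a decision tree of depth $T$ on $\mathbb F_2^M$ in which each node reads at most $\ell$ linear forms. Let $\eta,\delta\in(0,1/2)$. With $O_\eta\big(T(\ell+\log(T/\delta))\big)$ rollouts, one can do the following with probability at least $1-\delta$:*

1. *List at most $\eta^{-2}$ leaves, including the leaf of every $x$ with $\hat\phi(x)\ge\eta$.*
2. *For each listed leaf $P$, estimate $\max_{x\in P}\hat\phi(x)_+$ to within $2\eta$.*

*Proof.* The inputs reaching a node form an affine subspace $P=x_0+W^\perp$; we ignore empty nodes. Let $z$ be uniform in $W$, and let $y_1,\dots,y_k$ be uniform subject to $y_1+\dots+y_k=z$. Fourier expansion gives

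$$
S_k(P):=\sum_{x\in P}\hat\phi(x)^k=\mathbb E\big[(-1)^{\langle x_0,z\rangle}\phi(y_1)\cdots\phi(y_k)\big].
$$

Thus $2k$ rollouts give a bounded unbiased estimate of $S_k(P)$. All children of a node have the same $W$, so the same rollouts serve all of them.

Descend the tree level by level. Estimate $S_2$ to within $\eta^2/4$ for all children of the retained nodes, and retain those whose estimate is at least $\eta^2/2$. When the estimates are accurate, every node containing an $x$ with $\hat\phi(x)\ge\eta$ is retained. Each retained node has $S_2\ge\eta^2/4$, so there are at most $\eta^{-2}$ per level; abort if there are more. Hoeffding's inequality and a union bound over at most $T\eta^{-2}2^\ell$ estimates prove the first claim.

For a listed leaf $P$, let $v=\max_{x\in P}\hat\phi(x)$. Choose an integer $k$ with $\eta^{2/k}\ge1-\eta$, and set

$$
\Psi=\sum_{x\in P}\hat\phi(x)^2\big(\tfrac12+\hat\phi(x)\big)^k .
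$$

We always have $\Psi\le(\frac12+v)^k$, and $\Psi\ge\eta^2(\frac12+v)^k$ if $v\ge\eta$. Hence $(\Psi^{1/k}-\frac12)_+$ lies in $[v_+-\eta,v_+]$. The quantity $\Psi$ is a fixed linear combination of $S_2(P),\dots,S_{k+2}(P)$. So $O_\eta(\log(1/\delta))$ rollouts estimate it to within $\eta^k$ for all listed leaves, which determines $\Psi^{1/k}$ to within $\eta$. $\blacksquare$

We next define the chain. Fix integers $b,w\ge1$, and let $\Gamma=\mathbb F_2^b$ and $M=w^2b2^b$. Read $x\in\mathbb F_2^M$ as $w$ tables $g_1,\dots,g_w:\Gamma\to\Gamma^w$. For $a=(a^1,\dots,a^w)\in\Gamma^w$, put

$$
G_x(a)=\sum_{i=1}^wg_i(a^i).
$$

Let $a_0=0$ and $a_k=G_x(a_{k-1})$, and call $a(x):=a_{K+1}$ the *endpoint* of $x$. The endpoint is computed by the *chain tree*, which has depth $K+1$ and reads $wb$ linear forms per node.

**Lemma 13 (The endpoint is hidden from $K$ stages).** *Let $x$ be uniform, and suppose a deterministic procedure asks at most $n$ parities of $x$ in $K$ stages. There are a $\sigma$-field $\mathcal F$ containing its transcript and an event $\mathcal E\in\mathcal F$ with*

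$$
\mathbb P(\mathcal E^c)\le K\Big(\frac{n+Kwb}{2^b}\Big)^w,
$$

*such that on $\mathcal E$ the endpoint is uniform on $\Gamma^w$ given $\mathcal F$.*

*Proof.* Let $E(a)$ be the space of linear forms $x\mapsto\langle\xi,G_x(a)\rangle$ with $\xi\in\Gamma^w$. Given a space $W$ of linear forms, call $a$ *exposed* if $W\cap E(a)\ne\{0\}$.

We first show that at most $(\dim W)^w$ points are exposed. Fix $i$. A nonzero form in $E(a)$ involves exactly one entry of table $i$, namely entry $a^i$. Exposed points with distinct $i$-th coordinates therefore give linearly independent elements of $W$. So each coordinate takes at most $\dim W$ values among the exposed points, which proves the bound.

Let $\mathcal F_k$ be generated by the answers in the first $k$ stages and by $a_1,\dots,a_k$. Given $\mathcal F_k$, the string $x$ is uniform on an affine subspace. The linear forms that are constant on it make up the space

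$$
W_k=\operatorname{span}\{\text{queries in stages }1,\dots,k\}+E(a_0)+\dots+E(a_{k-1}).
$$

This space is determined by $\mathcal F_{k-1}$ and has dimension at most $n+Kwb$.

Let $\mathcal E_k\in\mathcal F_k$ be the event $W_k\cap E(a_k)=\{0\}$. On $\mathcal E_k$, every nonzero linear function of $a_{k+1}$ is conditionally balanced, so $a_{k+1}$ is uniform given $\mathcal F_k$. The event $\mathcal E_0$ always holds, and the counting bound gives

$$
\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le\big((n+Kwb)/2^b\big)^w .
$$

Take $\mathcal F=\mathcal F_K$ and $\mathcal E=\mathcal E_K$. $\blacksquare$

### 6.9 Proof of Theorem 8

**The family.** Choose $\eta\in(0,1/2)$ with $\lambda(1+\eta)(1+2\eta)<2$. Define $s$ by $\varepsilon=\kappa s(1+2\eta)/3$. For small $\varepsilon$ we have $s\le1$ and $\kappa s\le\eta$.

Take $w=1$. Use one block, one *goal cell* for each $a\in\Gamma$, and one further cell $\bot$. Writing $\mathbf e_z$ for the uniform distribution on a cell $z$, the proposals are

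$$
(1-s)\,\mathbf e_\bot+s\big(\tfrac23\sigma+\tfrac13\mathbf e_a\big).
$$

Here $(\sigma,a)$ is either $(\sigma_x,a(x))$ for some $x$, or $(\bar\sigma,a)$ for some $a\in\Gamma$.

**A sequential planner.** Apply Lemma 12 to the chain tree. Estimate $f(a)$ to within $\eta$ at the endpoints of the listed leaves. Return $(\bar\sigma,\hat a)$, where $\hat a$ has the largest estimate, or is arbitrary if the list is empty. All steps succeed with probability at least $2/3$ using $O(K(b+\log K))$ rollouts.

On this event, the loss in value, divided by $s$, is at most:

- $\frac13$ against any $(\bar\sigma,a)$;
- $\frac23\eta+\frac13$ against $(\sigma_x,a(x))$ with $\hat\phi(x)<\eta$;
- $\frac23\cdot\frac12+\frac13\cdot2\eta$ against $(\sigma_x,a(x))$ with $\hat\phi(x)\ge\eta$, because $a(x)$ is then listed.

Each bound is at most $(1+2\eta)/3$, so the output is $\varepsilon$-optimal.

**The lower bound.** Draw $x$ uniformly. Let the block encode $x$, let $f=1$ on the goal cell $a(x)$, and let $f=0$ elsewhere. The best value is $s$, and every proposal with a different goal has value $s/3$. The free-energy gap of such a proposal is

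$$
\log\frac{1+\kappa s}{1+\kappa s/3}\ge\frac{2\kappa s/3}{1+\kappa s}\ge\frac{2\varepsilon}{(1+\eta)(1+2\eta)}>\lambda\varepsilon .
$$

A successful planner must therefore return the goal $a(x)$.

Fix the seed of a $K$-stage planner with budget $N$, and consider its run on the modified cost in which $f=0$ on all goal cells. The two runs agree until the goal cell $a(x)$ is queried. Hence the original run can succeed only if $a(x)$ is among the at most $N+1$ goals queried or returned in the modified run. By Lemma 13, this has probability at most

$$
\big(K(N+Kb)+N+1\big)2^{-b}.
$$

If $b$ is at least a large constant multiple of $\log(2K)$, success probability $2/3$ forces $N\ge2^{b/2}$. Choose $b=\lfloor c_1q/K\rfloor$, with $c_1$ small enough that the sequential planner has budget $q$. For small $c_0$, the hypothesis on $K$ makes $b$ large enough, and the lower bound follows.

**The converse.** Round the costs down to multiples of $\eta'=(\lambda-1)\varepsilon$ and run a sequential planner on the rounded cost. As in Appendix 6.3, a successful output is $\lambda\varepsilon$-optimal for the original cost. For each seed, the planner is a decision tree of depth $q$ with at most $1+\Delta/\eta'$ branches per node. In each stage, evaluate all queries in the next $\lceil q/K\rceil$ levels of the current subtree. This uses at most $K(2+\Delta/\eta')^{\lceil q/K\rceil}$ rollouts. $\blacksquare$

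### 6.10 Proof of Theorem 9

**The family.** Put $\eta=\varepsilon/(10\kappa)$ and $w=\lceil\log_2q\rceil$. For a small constant $c_1$, let $2^b$ and $m$ be the largest powers of two not exceeding $c_1q/\log^4q$ and $c_1q/(K\log^2q)$, respectively. If $c_0$ is sufficiently small in terms of $c_1$, then

$$
Kwb\le2^b/4,\qquad 32\le m\le2^{wb},\qquad mK2^{-w}\le0.01. \tag{8}
$$

Fix a subset of $\Gamma^w$ of density $4/m$, and call $x$ *valid* if its endpoint lies in that subset. Take $m$ disjoint blocks. For each block, the family contains $\bar\sigma$ and all $\sigma_x$ with $x$ valid.

**A sequential planner.** In every block, estimate the value of $\bar\sigma$ to within $\eta$ and apply Lemma 12 to the chain tree, with failure probability $1/(6m)$ per block. Each leaf consists entirely of valid strings or entirely of invalid ones. Add to the estimated value of $\bar\sigma$ the largest of zero and the estimates of the valid listed leaves. The result is within $3\eta$ of the best value in the block. The block with the highest result therefore contains a proposal within $6\eta$ of the optimum.

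In that block, apply Lemma 12 with failure probability $1/6$ to the tree that reads all $M$ bits. Its leaves are single strings. Return $\sigma_x$ for the valid listed string with the largest estimate if that estimate exceeds $2\eta$, and return $\bar\sigma$ otherwise. This loses at most another $4\eta$, so the output is $\varepsilon$-optimal. The budget is

$$
O\big(mK(wb+\log(mK))+M\log M\big)=O(c_1q),
$$

which is at most $q$ for small $c_1$.

**The lower bound.** Let the blocks encode independent uniform strings $x_1,\dots,x_m$, and let $f=0$ elsewhere. By Lemma 13 with no queries and (8), each string is valid with probability at least $3/m$. So the probability that none is valid is at most $e^{-3}$.

If some string is valid, the best value is $1$, and every proposal in a block with an invalid string has value $1/2$. For small $\varepsilon$, the resulting gap $\log\frac{1+\kappa}{1+\kappa/2}$ exceeds $\lambda\varepsilon$. A successful planner must then return a proposal in a block with a valid string.

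Consider a $K$-stage planner with budget $N$, and put $n=2^b/4$. Call block $j$ *flagged* if it receives more than $n$ rollouts or contains the output. At most $N/n+1$ blocks are flagged.

Fix the seed and all strings other than $x_j$. Stop the planner just before any stage that would bring the number of rollouts in block $j$ above $n$. The stopped procedure asks at most $n$ parities of $x_j$, and its transcript determines whether $j$ is flagged. Lemma 13 and (8) give

$$
\mathbb P(j\text{ is flagged and }x_j\text{ is valid})\le\frac4m\,\mathbb P(j\text{ is flagged})+K2^{-w}.
$$

Summing over $j$, the success probability is at most

$$
e^{-3}+\frac4m\Big(\frac Nn+1\Big)+0.01 .
$$

This reaches $2/3$ only if $N\ge mn/10=\Omega\big(q^2/(K\log^6q)\big)$. $\blacksquare$

### 6.11 Proof of Theorem 10

**The family.** Let $n=d-1$, and define $\rho$ by $\varepsilon=10\kappa\rho^2$. For small $\varepsilon$ we have $\rho\le1/(300\lambda(1+\kappa))$. For an integer $m\ge1$, take

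$$
\Theta=[0,m]\times\{h\in\mathbb R^n:\|h\|\le\rho\}.
$$

The value of the proposal $(s,h)$ is $F(s,h)=\mathbb Ef(s+\xi,h+\zeta)$, where $\xi\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I_n)$ are independent.

**A sequential planner.** Put $g(s)=\mathbb E[f(s+\xi,\zeta)\zeta]$ and $\Phi(s)=F(s,0)+\rho\|g(s)\|$. A change of measure and the Cauchy–Schwarz inequality give

$$
|F(s,h)-F(s,0)-h^\top g(s)|\le\big(e^{\|h\|^2}-1-\|h\|^2\big)^{1/2}\le\rho^2. \tag{9}
$$

Also $|\partial_sF|\le1$. On a grid of mesh $\rho^2$ in $[0,m]$, we therefore have $\max\Phi\ge\sup F-2\rho^2$.

Let $\xi'$ be an independent copy of $\xi$, and let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance $\rho^2I$. Define $S(s)=\mathbb E[f(s+\xi,\zeta)f(s+\xi',\zeta')]$. The Hermite expansion of $z\mapsto\mathbb Ef(s+\xi,z)$ gives

$$
0\le S(s)-F(s,0)^2-\rho^2\|g(s)\|^2\le\rho^4 .
$$

Thus $F(s,0)+\sqrt{S(s)-F(s,0)^2}$ is within $\rho^2$ of $\Phi(s)$. Replace $F$ and $S$ by sample means, taking the positive part under the root. By uniform continuity, a number of rollouts depending only on $\rho$ produces a variable $Y_s\in[0,2]$ with $|\mathbb EY_s-\Phi(s)|\le2\rho^2$.

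Given $k$ arms with rewards in $[0,1]$, median elimination finds an arm whose mean is within $\alpha$ of the best, with probability at least $1-\delta$, using $O(k\alpha^{-2}\log(1/\delta))$ samples (Even-Dar et al., 2006). Apply it to the variables $Y_s/2$ on the grid. With $O(m)$ rollouts and probability at least $5/6$, it finds $\hat s$ with $\Phi(\hat s)\ge\max\Phi-5\rho^2$.

Next let $\hat g$ be the mean of $\lceil6n/\rho^2\rceil$ samples of $f(\hat s+\xi,\zeta)\zeta$. By Markov's inequality, $\|\hat g-g(\hat s)\|\le\rho$ with probability at least $5/6$. Let $\hat h$ maximize $h^\top\hat g$ over the ball. Then (9) gives

$$
F(\hat s,\hat h)\ge\Phi(\hat s)-3\rho^2\ge\sup F-10\rho^2 .
$$

Hence $Q(\varepsilon)=O(m+d)$.

**The lower bound.** Draw $j\in\{1,\dots,m\}$ and $v\in\{\pm n^{-1/2}\}^n$ uniformly, and set

$$
f(u_1,z)=\mathbf 1\{j-1\le u_1<j\}\,\mathbf 1\{v^\top z>0\}.
$$

Then $F(s,h)=\mathbb P(j-1\le s+\xi<j)\,\mathbb P(\xi\le v^\top h)$. The maximum of the first factor exceeds $0.38$, and the normal density exceeds $0.24$ on $[0,1]$. A proposal with $v^\top h\le\rho/2$ therefore loses at least $\rho/25$ in value. Its free-energy gap is at least $\kappa\rho/(25(1+\kappa))>\lambda\varepsilon$.

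Fix the seed of a one-stage planner with budget $N$, which fixes its batch. At most $m/4$ of the slabs $\{j-1\le u_1<j\}$ contain more than $4N/m$ queries. For every other $j$, the planner has at most $2^{4N/m}$ possible outputs as $v$ varies. By Hoeffding's inequality, each fixed output satisfies $v^\top h>\rho/2$ with probability at most $e^{-n/8}$. Success therefore requires

$$
\tfrac14+2^{4N/m}e^{-n/8}\ge\tfrac23,
$$

which implies $N\ge mn/45$ for $n\ge15$. Taking $m$ to be a sufficiently small constant multiple of $q$ completes the proof. $\blacksquare$
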